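# Iterated Logarithms in the Resistance of Constant Learning Rate Backpropagation to Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Simple backpropagation (one randomly drawn example per update, constant learning rate $\eta$) approaches batch training as $\eta\to0$. We ask how quickly its resistance to local minima disappears in this limit. Consider the probability that, from the same random starting weights, batch training converges to an isolated local minimum while simple backpropagation is elsewhere after $\eta^{-3}$ updates. Suppose that the starting weights have a bounded density and the batch trajectories are uniformly bounded. Suppose also that the saddles without negative curvature have one-dimensional Hessian kernels and lie on at most $k$ error levels. We bound the probability by a negative power of $\log_k(1/\eta)$, the $k$-fold iterated logarithm. For $k\ge2$ none of these logarithms can be removed. We construct a symmetric, finely tuned training set for a tanh network with five inputs and one hidden unit. From uniform starting weights in a certain ball, batch training almost surely converges to a nonglobal local minimum, while simple backpropagation finds a global minimum with probability of exact order $(\log_k(1/\eta))^{-1/2}$.

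## 1 INTRODUCTION

Finnoff [F,93] showed that on bounded time intervals simple backpropagation is approximated by batch training plus a Gaussian diffusion of size $\sqrt\eta$. He concluded that the two methods give essentially the same results for "very small" $\eta$, and that otherwise the diffusion helps to avoid local minima. His experiments ran both methods from the same starting weights. This raises the question of how small "very small" has to be. The size of the diffusion suggests that the chance of different outcomes should vanish like a power of $\eta$. We show that this can fail by any number of logarithms, already for a network with eight weights.

The closest earlier results concern nondegenerate critical points. Approximations uniform in time are available near strongly convex minima [Fe,19]. Small noise at hyperbolic saddles was studied by Kifer [Ki,81] and Bakhtin [B,11], and rare transitions in planar networks of such saddles follow power laws [B,C,P,22]. Other work on escape relies on sufficiently large steps [K,L,Y,18] or lets time tend to infinity at fixed $\eta$ [S,Z,24]. Effects involving one exponential are also known. Exponentially small noise can shorten the delay of a slowly forced bifurcation [B,G,02], and a chain of saddles can hold gradient descent for a time exponential in the dimension [Du,17]. To our knowledge, iterated logarithms have not appeared in the comparison of the two training methods. Our construction borrows three ideas: composing the exponentially flat passage maps of degenerate equilibria [I,91], protecting saddle connections by symmetry [G,H,88], and using saturation to shape the error of a single neuron [A,H,W,96].

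Section 3 proves the upper bound, under the boundedness and kernel assumptions stated in the abstract. Each error level containing a saddle without negative curvature costs at most one logarithm. Section 4 follows the fluctuations of the training process along a symmetric chain of such saddles. Section 5 shows that a chain of length $k\ge2$ costs exactly $k$ logarithms, with the disagreement in favor of simple backpropagation. The final section constructs training sets which produce these chains. They are not generic.

## 2 NOTATION

For $\phi=\tanh$ and weights $\theta=(\gamma,\beta)\in\mathbf R^d$, the network with $q$ hidden units and one output is

$$f(\theta,X)=\phi\Big(\sum_{j=1}^q\gamma_j\,\phi(\beta_j\cdot(X,1))+\gamma_{q+1}\Big).$$

A training set is a list $(Y_i,X_i)_{i=1,\dots,T}$, with repetitions allowed. Put

$$U_i(\theta)=(Y_i-f(\theta,X_i))^2,\qquad L=\frac1T\sum_{i=1}^TU_i,\qquad h=-\nabla L .$$

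Until Section 6 we use only that the $U_i$ are nonnegative and real analytic.

Batch training is $\bar\theta(t)=\Phi_t(\theta_0)$, where $\Phi$ is the flow of $h$. Simple backpropagation is $\theta_n=\theta_{n-1}-\eta\nabla U_{i_n}(\theta_{n-1})$, where the indices $i_n$ are uniform and independent of each other and of $\theta_0$. We write $\theta^\eta(t)=\theta_{\lfloor t/\eta\rfloor}$. For $r>0$ the quantity of interest is

$$p_r(\eta)=\mathbf P\big(\bar\theta\text{ converges to an isolated local minimum }m,\ \ \|\theta^\eta(\eta^{-2})-m\|>r\big).$$

Here "isolated" means isolated among the critical points. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. It is a *flat saddle* if it is neither a strict saddle nor a local minimum. A flat saddle is *simple* if the kernel of its Hessian is one-dimensional.

Set $\ell_0=1/\eta$, $\ell_{k+1}=\log\ell_k$, $\ell=\ell_1$ and $\delta_\eta=\sqrt\eta\,\ell$. The $k$-fold exponential is $\exp_k$, with $\exp_0(t)=t$. Positive constants $c,C$ may change from line to line and do not depend on $\eta$.

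We use the following standard facts about an analytic function $L$.

- Near any point $a$ one has $\|\nabla L\|\ge c|L-L(a)|^\vartheta$ for some $\vartheta<1$. Near an isolated critical point $a$ one has $\|\nabla L(\theta)\|\ge c\|\theta-a\|^N$ for some integer $N\ge1$. These are the Łojasiewicz inequalities [B,M,88].
- The critical points in a compact set take finitely many values, and finitely many of them are isolated [B,M,88].
- Local minima are Lyapunov stable under $\Phi$ [A,K,06].

Every path which we follow stays in a bounded set independent of $\eta$. We may therefore cut off the $U_i$ outside a larger ball and assume that their derivatives are bounded. On the events considered this changes neither process.

## 3 COMPARISON WITH THE ODE

Call a right continuous path $\theta(\cdot)$ a *$\delta$-orbit* if $\|\theta(t+s)-\Phi_s(\theta(t))\|\le\delta$ for all $t$ and all $s\in[0,1]$. Batch trajectories are $0$-orbits.

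**Lemma(3.1)** i) For small $\eta$ and every $\theta_0$, with probability at least $1-\eta$ the process $\theta^\eta$ is a $\delta_\eta$-orbit on $[0,\eta^{-2}]$.

ii) A $\delta$-orbit satisfies $\|\theta(t)-\Phi_t(\theta(0))\|\le C\delta e^{Ct}$.

iii) Let $F$ be a compact subset of the basin of an isolated local minimum $m$, and let $r>0$. There is a $t_0$ such that, for small $\delta$, every $\delta$-orbit starting in $F$ stays within $r$ of $m$ from time $t_0$ on.

Proof: Over $j\le2/\eta$ updates, $\theta_{n+j}-\theta_n-\eta\sum_{i=n}^{n+j-1}h(\theta_i)$ is a martingale with increments bounded by $C\eta$. By Azuma's inequality its norm exceeds $c\delta_\eta$ with probability at most $2d\,e^{-c'\ell^2}$. A union bound over the $O(\eta^{-4})$ pairs $(n,j)$ and Gronwall's lemma give i). Part ii) follows by iterating over unit intervals.

For iii) we may assume that the closed $r$-ball about $m$ lies in the basin. Choose $t_0$ so that for $t\ge t_0$ the map $\Phi_t$ sends this ball and $F$ into the $r/2$-ball. Then apply ii) on successive intervals of length between $t_0$ and $2t_0$. ●

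Thus the two methods agree whenever batch training comes close to its minimum within time $c\ell$. It remains to estimate how often batch training is delayed for longer.

**Lemma(3.2)** For a small ball $B$ centered at $a$, let $A_t$ be the set of points whose batch trajectory stays in $B$ during $[0,t]$ and whose error eventually falls below $L(a)$. There is an $\alpha>0$ such that for $t\ge1$:

i) $\operatorname{vol}A_t\le Ce^{-\alpha t}$ if $a$ is not a flat saddle;

ii) $\operatorname{vol}A_t\le Ct^{-\alpha}$ if $a$ is a simple flat saddle.

Proof: i) If $a$ is not critical, $A_t$ is empty for large $t$. If $a$ is a local minimum, $A_t$ is empty by stability.

Let $a$ be a strict saddle whose negative Hessian eigenvalues are at most $-\lambda$. Split the difference of two trajectories in $B$ as $v^-+v^+$, with $v^-$ in the negative eigenspace and $v^+$ orthogonal to it. Put $J=\|v^-\|^2-\|v^+\|^2$. For small $B$,

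$$\dot J\ge2\lambda\|v^-\|^2-\tfrac\lambda2\big(\|v^-\|^2+\|v^+\|^2\big),$$

which is at least $\lambda J$ when $J>0$. Hence two points of $A_t$ which differ by a vector of the negative eigenspace are within $Ce^{-\lambda t/2}$ of each other. Fubini's theorem gives the bound.

ii) Minimizing $L$ over the directions of positive curvature leaves an analytic function of one variable. It is not constant, since $a$ is not a local minimum. So $a$ is an isolated critical point.

At $a$ there are invariant stable and center manifolds of any prescribed finite smoothness, tangent to the range and the kernel of the Hessian [Ke,67]. On a small neighborhood $B'$ take $C^3$ coordinates $(x,\nu)\in\mathbf R\times\mathbf R^{d-1}$ in which they are $\{x=0\}$ and $\{\nu=0\}$. In $B'$ we have $\|\nu(t)\|\le Ce^{-ct}\|\nu(0)\|$ and $\dot x=xg(x,\nu)$ with $g\in C^1$. Therefore

$$\log\frac{x(t)}{x(0)}=\int_0^tg(x(s),0)\,ds+O(\|\nu(0)\|).$$

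Take $B$ much smaller than $B'$, so that the last term is at most $\log2$ in absolute value. The second Łojasiewicz inequality gives $|g(x,0)|\ge c|x|^{N-1}$. In particular $g(x,0)$ has constant sign on each side of $0$.

If $x(0)=0$, or if $g<0$ on the side of $x(0)$, then $|x(t)|\le2|x(0)|$. The trajectory stays in $B'$ and converges to $a$, so it does not start in $A_t$. Otherwise $|x(s)|\ge|x(0)|/2$, and remaining in $B$ until time $t$ requires $t|x(0)|^{N-1}\le C\log(1/|x(0)|)$. Thus $A_t\subset\{|x|\le Ct^{-1/N}\}$. ●

**Theorem(3.3)** Let $\theta_0$ have a bounded density supported in a compact set $D$ which is forward invariant under $\Phi$. Suppose that all flat saddles in $D$ are simple, and that $L$ takes at most $k\ge0$ values on them. Then there is an $\alpha>0$ such that, for every $r>0$ and all small $\eta$,

$$p_r(\eta)\le C\,\ell_k^{-\alpha}.$$

Proof: Let $L_1>\dots>L_n$ be the critical values in $D$. Cover each set $D\cap\{L=L_i\}$ by finitely many balls, centered in it, whose doubles are as in Lemma(3.2). Choose $\rho$ smaller than all the radii, and such that the closed $2\rho$-ball about each isolated local minimum in $D$ lies in its basin.

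For small $\varepsilon$ the slabs $D\cap\{|L-L_i|\le\varepsilon\}$ are disjoint and covered by the corresponding balls. By the first Łojasiewicz inequality, the part of a trajectory in one slab has length at most $C\varepsilon^{1-\vartheta}<\rho$. Outside the slabs $\|\nabla L\|\ge c$, so the total time spent there is at most a constant $C_0$.

Consider a trajectory converging to an isolated local minimum $m$ with $L(m)=L_I$. For $i\le I$ let $\tau_i$ be the first time at which $L\le L_i+\varepsilon$. Then $\tau_1\le C_0$ and $\|\bar\theta(\tau_I)-m\|\le\rho$.

Take $s_1\ge C_0+1$ and define $s_{i+1}=s_i+t_i+C_0$. Here $t_i=e^{C_1s_i}$ if level $L_i$ contains a flat saddle, and $t_i=C_1s_i$ otherwise. Suppose that $i<I$, $\tau_i\le s_i$ and $\tau_{i+1}>s_{i+1}$. The trajectory is then in slab $i$ throughout $[s_i,s_i+t_i]$. Hence $\Phi_{s_i}(\theta_0)$ belongs to one of the finitely many sets $A_{t_i}$ of that level.

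The map $\Phi_{s_i}$ is injective with Jacobian at least $e^{-Cs_i}$ on $D$. By Lemma(3.2), for large $C_1$ the event just described has probability at most $Ce^{-s_i}$. So, outside an event of probability $Ce^{-s_1}$,

$$\tau_I\le s_n\le\exp_k(C_2s_1).$$

Choose $s_1$ so that the right side equals $c\ell$, with $c$ so small that the bound in Lemma(3.1)ii) tends to zero for $\delta=\delta_\eta$ and $t=c\ell$. Then $s_1\ge\alpha\ell_{k+1}$ for some $\alpha\in(0,1]$, and the exceptional probability is at most $C\ell_k^{-\alpha}$. Apart from this event and one of probability $\eta$, we have $\|\theta^\eta(\tau_I)-m\|\le2\rho$. Lemma(3.1)iii) completes the proof. ●

For $k=0$ this is a power of $\eta$, even when the strict saddles are degenerate or not isolated. We now show that the losses for larger $k$ are real.

## 4 FLUCTUATIONS NEAR SADDLES

Suppose that $L$ is even in each of three weights $x_1,x_2,y$. We read the index of $x_j$ modulo 2. Under the flow, $\dot x_j=g_j(\theta)x_j$ and $\dot y=g_y(\theta)y$ with smooth rates $g_j,g_y$. An orbit *issues from* a critical point if it is nonconstant and tends to that point as $t\to-\infty$.

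A *staircase of height $k$* consists of critical points $S_1,\dots,S_{k+1}$ in $\{x_1=x_2=y=0\}$ with the following properties.

**(S1)** For $j\le k$ the Hessian at $S_j$ is positive semidefinite with the $x_j$-axis as kernel. Locally, the minimum of $L$ over the remaining weights is $L(S_j)-a_jx_j^4+O(x_j^6)$ with $a_j>0$.

**(S2)** The point $S_{k+1}$ is nondegenerate, and $0<g_{k+1}<g_y$ there. At both $S_k$ and $S_{k+1}$ one has $g_y<3g_{k+1}$.

**(S3)** For $j\le k$, every orbit issuing from $S_j$ converges to $S_{j+1}$. Orbits issuing from $S_{k+1}$ within $\{y=0\}$ converge to nondegenerate local minima which are not global ("bad" minima). Those within $\{x_{k+1}=0\}$ converge to nondegenerate global minima ("good" minima).

**(S4)** At each $S_j$, and for each of $x_1,x_2,y$, some $U_i$ has nonzero derivative in that weight.

The mechanism is as follows. While $x_j$ slowly leaves $S_j$, the weight $x_{j+1}$ decays exponentially, so each plateau is exponentially longer than the previous one. Batch training arrives at $S_{k+1}$ with $y$ far smaller than $x_{k+1}$ and leaves along $x_{k+1}$. The fluctuations of simple backpropagation hold both weights at about $\sqrt\eta$, and then $y$, which grows faster, prevails.

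Fix small disjoint closed balls $B_j$ centered at the $S_j$, each containing no other critical point. Suppose that a $\delta$-orbit has not left $B_j$ before time $t$, and that the rate of $x\in\{x_1,x_2,y\}$ lies in $[a,b]$ on a neighborhood of $B_j$. Iterating over unit intervals gives, for small $\delta$,

$$\begin{aligned}
|x(t)|&\le e^{bt}|x(0)|+C\delta&&\text{if }b<0,\\
|x(t)|&\le e^{bt}(|x(0)|+C\delta)&&\text{if }b>0,\\
|x(t)|&\ge e^{at}(|x(0)|-C\delta)&&\text{if }a>0.
\end{aligned}\tag{1}$$

The middle bound, with $b=C$, also holds between the balls.

**Lemma(4.1)** There are open neighborhoods $O_j$ of $S_j$, constants $\varepsilon_0,t_0>0$, and compact sets $F_{\rm bad},F_{\rm good}$ in the basins of the bad and good minima, with the following property. Let $\delta$ be small, and let a $\delta$-orbit start in $O_j$ and leave $B_j$.

i) If $j\le k$, then $|x_j|\ge\varepsilon_0$ at the exit, and the path visits $O_{j+1}$ within time $t_0$ after the exit.

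ii) If $j=k+1$, the exit point lies in $F_{\rm bad}$ when $|y|\le\varepsilon_0$ there, and in $F_{\rm good}$ when $|x_{k+1}|\le\varepsilon_0$ there.

Proof: Let $Z_j$ be the compact set of points of $\partial B_j$ whose backward orbit stays in $B_j$. These orbits issue from $S_j$. If $\delta\to0$ and the starting points tend to $S_j$, the exit times tend to infinity. By Lemma(3.1)ii), every limit of exit points then has its whole backward orbit in $B_j$. So the exit points are arbitrarily close to $Z_j$ once $O_j$ and $\delta$ are small.

By (S3) we can take for $F_{\rm bad}$ and $F_{\rm good}$ compact neighborhoods of $Z_{k+1}\cap\{y=0\}$ and $Z_{k+1}\cap\{x_{k+1}=0\}$. This gives ii).

Now choose $O_k,\dots,O_1$ in this order. The point $S_j$ is a strict local minimum of $L$ on the invariant hyperplane $\{x_j=0\}$, so $x_j\ne0$ on $Z_j$. Every point of $Z_j$ flows into $O_{j+1}$. Compactness and Lemma(3.1)ii) give i). ●

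We take each $O_j$ inside the concentric ball of half the radius of $B_j$.

**Lemma(4.2)** Let $j\le k$ and let $B_j$ be small enough.

i) A batch trajectory starting in $B_j$ with $x_j(0)\neq0$ leaves it within time $Cx_j(0)^{-2}$.

ii) For small $\delta$, a $\delta$-orbit starting in $O_j$ stays in $B_j$ for time at least $c\min(x_j(0)^{-2},\delta^{-2/3})$.

iii) From any point of $B_j$, simple backpropagation leaves $B_j$ after an expected number of at most $C\eta^{-2}$ updates.

Proof: Write $x=x_j$. Let $\nu$ be the deviation of the remaining weights from their minimizer for the given $x$, and let $A>0$ be their Hessian block at $S_j$. The minimizer is even in $x$. By (S1) and evenness, for some vector $p$,

$$g_j=4a_jx^2+p\cdot\nu+O(x^4+\|\nu\|^2),\qquad \dot\nu=-A\nu+O(x^4+\|\nu\|^2).$$

Define the smooth functions $\xi_\pm=x\exp(p\cdot A^{-1}\nu\pm\kappa\|\nu\|^2)$. Along the flow,

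$$\frac d{dt}\log|\xi_\pm|=4a_jx^2\mp2\kappa\,\nu\cdot A\nu+O\big((1+\kappa\|\nu\|)(x^4+\|\nu\|^2)\big).$$

Choose $\kappa$ large and then $B_j$ small. On a neighborhood of $B_j$ both $|\xi_\pm|$ are comparable to $|x|$, and

$$\frac d{dt}\log|\xi_-|\ge c(x^2+\|\nu\|^2),\qquad\frac d{dt}\log|\xi_+|\le Cx^2.\tag2$$

The first inequality gives $\frac d{dt}\xi_-^{-2}\le-c$, which proves i).

For ii) put $a=\max(|\xi_+(0)|,\delta^{1/3})$. While $|\xi_+|\le2a$, it increases by at most $Ca^3+C\delta\le C'a^3$ over any time interval of length at most one. For small $a$, Lemma(4.1)i) shows that it must exceed $2a$ by the exit, which takes time at least $ca^{-2}$. For other $a$ the claim holds because the exit time from $O_j$ is bounded below.

For iii) let $\Psi=\xi_-^2$. Its expected increment in one update is

$$\eta\,\nabla\Psi\cdot h+\frac{\eta^2}{2T}\sum_i\nabla U_i\cdot\nabla^2\Psi\,\nabla U_i+O(\eta^3).$$

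The first term is nonnegative by (2). At $S_j$ the second equals $\eta^2T^{-1}\sum_i(\partial_xU_i)^2$, which is positive by (S4). So the expected increment is at least $c\eta^2$ on a small $B_j$. Since $\Psi$ is bounded, optional stopping gives iii). ●

**Lemma(4.3)** Let $B_{k+1}$ be small enough and fix $C_1$. Start simple backpropagation at a point of $O_{k+1}$ with $|x_{k+1}|\le C_1\delta_\eta$. With probability tending to one, uniformly in that point, it leaves $B_{k+1}$ within time $C\ell$ at a point of $F_{\rm good}$.

Proof: By (S2) and (S4) we may assume that near $B_{k+1}$

$$0<g_{k+1}\le\lambda<\mu\le g_y,\qquad c\le v:=\frac1T\sum_i(\partial_yU_i)^2\le C,$$

with constants $\lambda,\mu$. Let $\Psi=\log(y^2+\kappa\eta)$ and $u=y^2/(\kappa\eta)$. By Taylor's formula, the expected increment of $\Psi$ in one update is at least

$$\eta\left(\frac{2\mu u}{1+u}+\frac v\kappa\,\frac{1-u}{(1+u)^2}\right)-C\eta^{3/2}.$$

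Fix $\kappa$ with $v/\kappa\le\mu/2$. Treating $u\le\frac12$ and $u\ge\frac12$ separately shows that this is at least $c\eta$.

Stop when the process leaves $B_{k+1}$ or $|y|\ge C_2\delta_\eta$. Up to then $\Psi$ gains at most $C\log\ell$. By optional stopping, the expected elapsed time is at most $C\log\ell$. With probability tending to one it is therefore at most $\sqrt\ell$, and the process is also a $\delta_\eta$-orbit.

For large $C_2$, (1) shows that a further time $t$ in $B_{k+1}$ gives $|y|\ge\delta_\eta e^{\mu t}$. So the exit occurs by time $\sqrt\ell+\mu^{-1}\log(C/\delta_\eta)$. At the exit, again by (1),

$$|x_{k+1}|\le Ce^{\lambda\sqrt\ell}\,\delta_\eta^{\,1-\lambda/\mu}\to0 .$$

Now apply Lemma(4.1)ii). ●

## 5 RESISTANCE AT VERY SMALL LEARNING RATES

We can now determine, for given starting weights, the learning rates at which the two methods part.

**Theorem(5.1)** Suppose that $L$ has a staircase of height $k\ge2$. Let $\Omega$ be a sufficiently small ball centered at $S_1$, and let $r>0$ be sufficiently small. Write $x_1,x_2$ for the coordinates of $\theta_0\in\Omega$.

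i) If $x_1x_2\ne0$, batch training converges to a nondegenerate local minimum which is not global.

ii) If $x_1^2\le c/\ell_k$, then $\theta^\eta(\eta^{-2})$ lies within $r$ of a global minimum with probability tending to one as $\eta\to0$, uniformly in $\theta_0$.

iii) If $\min(x_1^2,x_2^2)\ge C/\ell_k$ and $\eta$ is small, then $\theta^\eta(\eta^{-2})$ lies within $r$ of the batch limit with probability at least $1-\eta$.

In particular, for $\theta_0$ uniform on $\Omega$ and small $\eta$,

$$c\,\ell_k^{-1/2}\le p_r(\eta)\le C\,\ell_k^{-1/2}.$$

The same bounds hold for the probability that $\theta^\eta(\eta^{-2})$ is within $r$ of a global minimum.

Proof: Take $\Omega\subset O_1$. By Lemma(4.1), a $\delta$-orbit which leaves the balls $B_j$ in turn passes through $O_2,\dots,O_{k+1}$, with transit times at most $t_0$. Let $\Delta_j$ be the time from its arrival in $O_j$ to its exit from $B_j$.

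For $j\le k$, (S1) gives $g_{j+1}\le-c$ near $B_j$. By (1), on arrival in $O_{j+1}$,

$$|x_{j+1}|\le C(e^{-c\Delta_j}+\delta).\tag3$$

For $j<k$, Lemma(4.2)ii) then gives $\Delta_{j+1}\ge c\min(e^{c\Delta_j},\delta^{-2/3})$. It also gives $\Delta_1\ge c\min(x_1(0)^{-2},\delta^{-2/3})$. By induction, for small $\Omega$ and $\delta$,

$$\Delta_k\ge\min\big(\exp_{k-1}(c_0\,x_1(0)^{-2}),\ c\,\delta^{-2/3}\big).\tag4$$

i) Under the flow $x_1$ and $x_2$ never vanish. The trajectory leaves $B_1,\dots,B_k$ by Lemma(4.2)i), and it leaves $B_{k+1}$ because $g_{k+1}\ge c$ there.

At the exit from $B_{k-1}$ we have $|x_{k+1}|=|x_{k-1}|\ge\varepsilon_0$, so the ratio $|y|/|x_{k+1}|^3$ is at most $C$. It changes by a bounded factor in each transit. By (S2) it decays at rate at least $c$ in $B_k$ and $B_{k+1}$, provided these balls are small. Hence $|y|\le Ce^{-c\Delta_k}$ at the exit from $B_{k+1}$. By (4) with $\delta=0$, this is at most $\varepsilon_0$ when $\Omega$ is small. The exit point therefore lies in $F_{\rm bad}$.

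ii) We use Lemma(3.1)i), Lemma(4.2)iii) and the strong Markov property. With probability $1-O(\sqrt\eta)$, the process is a $\delta_\eta$-orbit and leaves each of $B_1,\dots,B_k$ within $\eta^{-5/2}$ updates of its arrival.

If $x_1(0)^2\le c_0/(2\ell_k)$, the first term in (4) is at least $\exp_{k-1}(2\ell_k)\ge\ell^2$. So $\Delta_k\ge\ell^2$, and by (3) the process arrives in $O_{k+1}$ with $|x_{k+1}|\le C\delta_\eta$. By Lemma(4.3) it then reaches $F_{\rm good}$ with probability tending to one, at a time $o(\eta^{-2})$. Lemma(3.1)iii) gives the claim.

iii) Let $\sigma=\min(|x_1(0)|,|x_2(0)|)$. Along the batch trajectory $|x_j(t)|\ge\sigma e^{-Ct}$. By Lemma(4.2)i), its arrival times in the $O_j$ satisfy $t_1=0$ and

$$t_{j+1}\le t_j+C\sigma^{-2}e^{2Ct_j}+t_0 .$$

Leaving $B_{k+1}$ takes a further time at most $C(t_{k+1}+\log(1/\sigma))$. So $F_{\rm bad}$ is reached by time $\exp_{k-1}(C_3\sigma^{-2})$. If $\sigma^2\ge2C_3/\ell_k$, this is at most $\exp_{k-1}(\ell_k/2)\le\sqrt\ell$, and Lemma(3.1) applies.

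Finally, the condition in ii) and the failure of the condition in iii) both have probability of order $\ell_k^{-1/2}$ for uniform $\theta_0$. ●

For starting weights with $|x_1|=|x_2|=\sigma$, the theorem places the meaning of "very small" between

$$\eta=1/\exp_k(C\sigma^{-2})\qquad\text{and}\qquad\eta=1/\exp_k(c\sigma^{-2}).$$

The advantage is due to the random choice of examples and not to the finite step. The discrete batch iteration $\theta\mapsto\theta+\eta h(\theta)$ gives a $C\eta$-orbit, and it multiplies each of $x_1,x_2,y$ by $1+\eta g$, with $g$ the corresponding rate. Its error in the increment of $\log|\xi_-|$ is $O(\eta^2(x^4+\|\nu\|^2))$, which (2) absorbs. The proof of i) therefore applies, and for small $\eta$ this iteration also ends near a bad minimum.

## 6 CONSTRUCTION OF THE TRAINING SETS

Consider five inputs $X=(u,v)\in\mathbf R\times\mathbf R^4$ and one hidden unit:

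$$f(\theta,X)=\phi\big(\gamma\,\phi(\beta u+z\cdot v+b_1)+b_2\big).$$

The eight weights are $w=(\gamma,\beta,b_1,b_2)$ and $z=(s,x_1,x_2,y)$. "Symmetric" will mean invariant under sign changes of the last three coordinates of $v$ or $z$. A symmetric training set gives a symmetric $L$.

**Theorem(6.1)** For every $k\ge2$ there is a finite symmetric training set, with targets in $(-1,1)$, for which the error of this network has a staircase of height $k$.

Proof: We build a model function of $z$, reproduce it approximately with training examples, and then restore the flat saddles exactly.

*The model.* Mark the points $z_j=(j,0,0,0)$ for $j\le k+1$. Also mark two "bad" points and two "good" points, obtained from $z_{k+1}$ by setting $x_{k+1}=\pm1$ and $y=\pm1$ respectively. Near the marked points define

$$V=\begin{cases}
-j+(s-j)^2-x_j^4+x_{j+1}^2+10y^2&\text{near }z_j,\ j\le k,\\
-(k+1)+(s-k-1)^2+x_k^2-x_{k+1}^2-2y^2&\text{near }z_{k+1},\\
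-(k+2)+\|z-z'\|^2&\text{near a bad point }z',\\
-(k+3)+\|z-z'\|^2&\text{near a good point }z'.
\end{cases}$$

For $j\le k$ join $z_j$ to $z_{j+1}$ by a smooth simple arc in the $(s,x_j)$-plane. Its interior lies in $\{j\le s\le j+1,\ 0<x_j\le1\}$, and its two ends are straight and parallel to the $x_j$-axis. Add the mirror images of these arcs and the four segments from $z_{k+1}$ to the bad and good points. The arcs meet only at marked points.

Extend $V$ symmetrically along the arcs, with negative derivative in their interiors. Extend it to tubular neighborhoods by nearest point projection. Where two local definitions overlap, they have the same values and gradients on the arcs. Glue them, and the constant $0$ away from the arcs, by a symmetric partition of unity.

The result is a smooth symmetric $V$ for which every arc is an orbit of $-\nabla V$. It vanishes outside $K=[-k-2,k+2]^4$ and attains its minimum only at the two good points.

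Let $\psi_j$ be smooth, symmetric, supported near $z_j$, and equal to $x_j^2$ close to $z_j$. For small $\varepsilon>0$ and $\tau\in[-\varepsilon,\varepsilon]^k$ put $V_\tau=V+\sum_{j\le k}\tau_j\psi_j$. All choices below are made uniformly in $\tau$.

*Examples which fix $w$.* Let $w^*=(1,1,0,0)$ and $G=\phi\circ\phi$. Take the inputs $(u,0)$, $u=0,1,2,3$, with targets $G(u)$. Let $\Pi(w)$ be the sum of their squared errors.

If $\Pi(w)$ is small, the numbers $o_u=\gamma\phi(\beta u+b_1)+b_2$ are close to $\phi(u)$, so $\gamma\beta\ne0$. Changing the signs of $\gamma,\beta,b_1,z$ leaves $f$ unchanged, so we may assume $\beta>0$. Now $o_u$ is the image of $e^{2\beta u}$ under a fixed Möbius map. Invariance of cross ratios gives

$$\frac{(o_2-o_0)(o_3-o_1)}{(o_2-o_1)(o_3-o_0)}=1+\frac1{1+2\cosh2\beta}.$$

This determines $\beta$ smoothly, and three of the values then determine the Möbius map. Its values at $0$ and $\infty$ are $b_2\mp\gamma$, and its pole is $-e^{-2b_1}$. So $w$ is a smooth function of the four outputs. Consequently $\nabla^2\Pi(w^*)>0$, and $\Pi(w)\to0$ forces $w\to w^*$ up to the sign change.

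*Examples which shape the error in $z$.* Let $K'=[-k-4,k+4]^4$. The functions $e^{-2v\cdot z}$ span a dense subspace of $C^5(K')$, since differentiating in $v$ at $0$ yields all polynomials. Approximate $V$ and the $\psi_j$, and average over the sign changes. This gives a finite symmetric sum $\sum_i\alpha_i(\tau)e^{-2v_i\cdot z}$, affine in $\tau$, within $\varepsilon^2/4$ of $V_\tau$ in $C^5(K')$.

For large $t$, $G(t)$ is an analytic function of $e^{-2t}$, namely $G(t)=G_\infty-Ae^{-2t}+O(e^{-4t})$ with $G_\infty=\phi(1)$ and $A=2\phi'(1)$. Add the inputs $(u_0,v_i)$ with targets $G_\infty+\kappa\alpha_i(\tau)$, where $\kappa>0$ is small enough to keep the targets in $(-1,1)$. At $w=w^*$ their squared errors sum to

$$E_0+\Lambda\Big(\sum_i\alpha_i(\tau)e^{-2v_i\cdot z}+O(e^{-2u_0})\Big),\qquad E_0=\kappa^2\sum_i\alpha_i(\tau)^2,\quad\Lambda=2\kappa Ae^{-2u_0}.$$

Fix $u_0$ so that the $O$-term is at most $\varepsilon^2/4$ in $C^5(K')$.

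Next add the eight inputs $Q\cdot(k+3,\pm e_i)$, where $e_1,\dots,e_4$ are the coordinate vectors. Give them the target $G_\infty$ and repeat each $M_1$ times, with $M_1G_\infty^2>\max_\tau E_0$. At $w=w^*$ and $z\notin K'$, one of these outputs is negative, so these examples contribute more than $E_0$. On $K$ their contribution tends to zero in $C^5$ as $Q\to\infty$. Fix $Q$ so that it is at most $\Lambda\varepsilon^2/4$.

Let $E(w,z)$ be the total squared error of these two groups, and put $\hat V=(E(w^*,\cdot)-E_0)/\Lambda$. Then

$$\|\hat V-V_\tau\|_{C^5(K)}\le\tfrac34\varepsilon^2,\qquad\hat V\ge-1\ \text{ outside }K.\tag5$$

Finally repeat the first four examples $M$ times, so that $TL=M\Pi+E$.

*Critical points.* Let $W$ be a small ball about $w^*$. For large $M$ and $z\in K$, the function $M\Pi+E$ is strongly convex in $w\in W$. By the implicit function theorem its minimizer is $w^*+O(1/M)$, with all derivatives in $z$. So for large $M$ the function

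$$\tilde V(z)=\big(\min_{w\in W}TL(w,z)-E_0\big)/\Lambda$$

is within $\varepsilon^2$ of $V_\tau$ in $C^5(K)$. Critical points of $L$ in $W\times K$ correspond to those of $\tilde V$. Up to a positive factor, the Hessian of $\tilde V$ is the Schur complement of the positive definite $w$-block.

On the $s$-axis, $\tilde V$ has a nondegenerate minimum near each $z_j$, depending continuously on $\tau$. By symmetry it yields a critical point $S_j$ of $L$, at which the Hessian has no mixed entries involving $x_1,x_2$ or $y$. For $j\le k$ we have $|\partial_{x_j}^2\tilde V-2\tau_j|\le\varepsilon^2$ there. The continuous map with components $\tau_j-\frac12\partial_{x_j}^2\tilde V$ therefore sends $[-\varepsilon,\varepsilon]^k$ into itself. By Brouwer's theorem some $\tau$ makes all $k$ second derivatives vanish. Fix this $\tau$.

Now $\tilde V=V+O(\varepsilon)$ in $C^5(K)$, so (S1) and (S2) hold for small $\varepsilon$. Indeed the model rates $(g_{k+1},g_y)$ are $(-2,-20)$ at $z_k$ and $(2,4)$ at $z_{k+1}$.

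Each marked point has a neighborhood, independent of $\varepsilon$, containing exactly one critical point of $\tilde V$. At the nondegenerate points this is clear. Near $z_j$ with $j\le k$, minimizing over the other weights leaves an even function of $x_j$ with zero second derivative at $0$ and negative fourth derivative throughout. Its only critical point is $0$.

*Connections.* Consider one of the orbits named in (S3). Any of $x_1,x_2,y$ whose rate is negative at the initial critical point vanishes on the orbit, since it would otherwise grow in backward time. So $z$ stays in the plane of the corresponding arc.

While $z\in K$, the flow points inward on a sphere $\|w-w^*\|=C/M$ which encloses the critical points. For large $M$, in the time variable $t'=\Lambda t/T$, we therefore have

$$dz/dt'=-\nabla V(z)+O(\varepsilon).$$

The orbit must leave a fixed small square about its initial marked point, because the square contains no second critical point. In the square $ds/dt'=-2(s-j)+O(\varepsilon)$, where $z_j$ is that point. So the orbit leaves within $O(\varepsilon)$ of the arc or its mirror image.

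It then follows the arc, for a bounded interval of $t'$, into a small disc about the endpoint. On this disc, within the plane, $V$ is a constant plus the squared distance to the center. For small $\varepsilon$ the orbit stays in the disc and converges to the unique critical point there.

*Global minima and noise.* The critical points near the bad and good points are nondegenerate local minima. The two near the good points minimize $\tilde V$ on $K$, and those near the bad points do not.

Consider the nonempty set $\{TL\le E_0-2\Lambda\}$ in $\mathbf R^8$. On it $\Pi(w)\le E_0/M$, so up to the sign change $w$ is arbitrarily close to $w^*$ for large $M$. Near $w^*$ the function $E$ is Lipschitz in $w$, uniformly over $z\in\mathbf R^4$. By (5), this forces $z\in K$. The good minima are therefore global, which completes (S3).

Lastly, for the input $Q\cdot(k+3,e_i)$ the output is strictly below its target at $w=w^*$, $z\in K$. For large $M$ the same holds at every $S_j$. The derivative of this output in the $i$-th coordinate of $z$ is nonzero, which gives (S4). ●

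By the proof of Theorem(5.1), batch trajectories from $\Omega$ remain in the balls $B_j$, in the images of their boundaries under the flow for times up to $t_0$, and in the forward orbit of $F_{\rm bad}$. The only flat saddles in the closure of this bounded set are $S_1,\dots,S_k$. So these examples satisfy the hypotheses of Theorem(3.3), and for each $k\ge2$ the number of logarithms there is optimal.

The construction uses exact symmetry and $k$ tuned parameters. Its constants are not explicit, and the gap in error between good and bad minima may be small. We make no claim that the experiments in [F,93] contain staircases. We also leave open whether some finite number of logarithms always suffices when flat saddles with larger Hessian kernels are present.
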